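# OPTIMAL R AND D EXPENDITURES UNDER A CAPPED INCREMENTAL TAX CREDIT CAN BE APERIODIC AND UNCOMPUTABLE

Claude

*Autonomous unpublished manuscript*

A ceiling is added to the incremental tax credit of L'Écuyer, Haurie and Hollander. With a one-period memory, some optimal spending sequence is still eventually periodic. Let the memory be $m\ge2$ periods, and let the spending range exceed $m$ times the largest credited increment. For every discount factor, a profit function is constructed for which, from almost every state of an open set, no optimal sequence approaches a cycle. This property survives small $C^2$ perturbations. For $m\ge3$ and rational parameters, there is a single profit function for which exact solution is undecidable. These profit functions are piecewise quadratic and nonconcave, but arbitrarily close to a concave function.

dynamic programming * taxation * aperiodic optimal paths * undecidability

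## 1. Introduction

Governments that reward increases in R and D expenditures (RDE) often limit what one firm may collect. The French research credit, for example, was for many years computed on the excess of RDE over the average of the two preceding years, subject to a ceiling [8].

L'Écuyer, Haurie and Hollander [5] treated incremental credits by dynamic programming and found that they can make optimal RDE cyclical; see also [3]. For their piecewise linear scheme with a one-period memory, they obtained an optimal cycle of length at most 2 for every bounded upper semi-continuous profit function. For a three-period memory they computed an $\epsilon$-optimal policy and observed a cycle of length 5. One may ask whether cycles, and exact solutions, are available for piecewise linear schemes in general.

This paper shows that a ceiling is enough to defeat both extensions. Section 2 states the model. Section 3 proves that cycles and exact solvability survive with a one-period memory. Section 4 shows how, with a longer memory and a wide enough spending range, small ripples on a concave profit function can make the firm execute a prescribed program. This gives persistently aperiodic RDE for memories of two or more periods (Section 5), and undecidability for three or more (Section 6). Section 7 gives an illustration. In these examples the irregular part of RDE is small and is superimposed on a regular cycle.

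Complicated optimal paths are known in other models. Boldrin and Montrucchio [1] realize arbitrary smooth policies under heavy discounting, and we borrow their device of charging the squared deviation from a desired law of motion. Nishimura, Sorger and Yano [9] obtain chaos under mild discounting. Piecewise affine maps of the plane simulate Turing machines [4], and Löfberg [6] has recently realized piecewise affine maps by predictive controllers to prove that their stability is undecidable; see [2] for earlier results in control. Those constructions design the coupling between successive periods. Here the tax rule fixes that coupling, and only one function of one real variable can be chosen.

## 2. Optimal RDE under a capped incentive

We use the notation of [5]. The firm spends $a_t\in A=[0,b]$ in period $t\ge0$. Its state is $x_t=(a_{t-m},\dots,a_{t-1})\in X=A^m$, and its *increment* is
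$$u_t=a_t-(a_{t-1}+\dots+a_{t-m})/m .$$
Increments are credited at rate $\gamma>0$ up to a limit $c>0$:
$$h(x_t,a_t)=\gamma\min\{c,\max(0,u_t)\}.\tag{1}$$
Given $x_0$, a discount factor $\alpha\in(0,1)$ and a bounded upper semi-continuous (u.s.c.) profit function $f$, the firm maximizes
$$\Phi=\sum_{t\ge0}\alpha^t\big(f(a_t)+h(x_t,a_t)\big).\tag{2}$$
The optimal value $V_*$ is bounded and u.s.c. It satisfies the dynamic programming equation with the maximum attained, and a policy that always selects a maximizer is optimal [5, Section 2].

A sequence is *asymptotically periodic* if its difference from some periodic sequence tends to 0. Piecewise polynomial functions have finitely many pieces. They are *rational* if their coefficients and breakpoints are rational numbers.

The ceiling is indispensable for aperiodicity. Without it, $h=\max_{s_t\in\{0,1\}}\gamma s_tu_t$. For fixed $(s_t)$, each $a_t$ then separately maximizes $f(a)+\gamma a(s_t-\frac1m\sum_{k=1}^m\alpha^ks_{t+k})$. What remains is a deterministic program on the finitely many strings $(s_t,\dots,s_{t+m-1})$, which has an eventually periodic optimal path.

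## 3. Optimal RDE with a one-period memory

**Proposition 1.** *Let $m=1$ and $N=2\lceil b/c\rceil$. For every bounded u.s.c. $f$ and every $x_0$, some optimal RDE sequence is periodic from period $N-1$ on, with period at most $N$.*

**Proof.** Let $G=f+\alpha V_*$ attain its maximum $W$ at $a_*$. Then
$$V_*(x)=\max_a\,(G(a)+h(x,a))\ge W.$$
Call $x$ a *reset state* if $V_*(x)=W$. At a reset state $a_*$ is optimal, and we select it. At any other state every optimal action earns a positive credit, so it exceeds $x$; we select one such action.

Let $x<x'<x''$ be successive states under this policy, with neither $x$ nor $x'$ a reset state. If $x''-x\le c$, then optimality of $x'$ at $x$ gives
$$G(x')\ge G(x'')+\gamma(x''-x')=V_*(x')>W,$$
which is impossible. Hence $x''-x>c$, and any $N$ successive states include a reset state. Thus $a_*$ is chosen by period $N-1$, and again at most $N$ periods later. The policy is stationary, so the sequence repeats. ∎

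For $b\le c$ the ceiling is inactive and we recover the bound 2 of [5].

**Corollary 1.** *Let $m=1$, and let $f$ be u.s.c., piecewise polynomial and rational. For rational $\alpha,\gamma,c,b,x_0,r$, one can decide whether $V_*(x_0)\ge r$ and compute an optimal sequence exactly, in algebraic numbers.*

**Proof.** For each period length up to $N$, (2) becomes a semialgebraic function of fewer than $2N$ variables. Apply Tarski's decision method for the real field [11]. ∎

## 4. Programming the optimal RDE in the general case

From now on **$m\ge2$ and $b>mc$**. We rescale RDE and profits so that $c=\gamma=1$. Since (1) is translation invariant, we also move the origin so that $[0,m]$ lies in the interior of $A$. Put
$$P=m+1,\qquad d=m-1,\qquad \beta=\alpha^P .$$
Period $t$ is *low* if $P$ divides $t$, and *high* otherwise. *Block* $n$ consists of the periods $nP,\dots,nP+m$. For $t\ge-m$, let $\bar a_t=0$ in low periods and $\bar a_t=m$ in high periods, and write $z_t=a_t-\bar a_t$. The increments of $\bar a$ are $-m$ in low periods and 1 in high periods.

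**Proposition 2.** *If $f=0$, RDE is restricted to $[0,m]$, and $x_0=(m,\dots,m)$, then $\bar a$ is the only optimal sequence.*

**Proof.** We have $u_t=\Psi_{t+1}-\Psi_t$, where $\Psi_t=\frac1m\sum_{j=1}^m(P-j)a_{t-j}$. Since $\Psi_0$ is as large as possible, $\sum_{t<T}u_t\le0$. Suppose $k$ of these $T$ increments are negative. Each is at least $-m$, so the total credit $S_T$ of the first $T$ periods satisfies
$$S_T\le\min(mk,\,T-k)\le T-\lceil T/P\rceil .$$
The sequence $\bar a$ attains this bound for all $T$, and $\Phi=(1-\alpha)\sum_{T\ge1}\alpha^{T-1}S_T$. So $\bar a$ is optimal, and every optimal sequence earns 1 in every high period. For $t=1$ this requires $a_1\ge m+a_0/m$, whence $a_0=0$ and $a_1=m$. It then forces $a_2=\dots=a_m=m$, and the argument repeats. ∎

### 4.1. A concave profit function

Let $(\theta_t)$ have period $P$, vanish in low periods, and satisfy
$$\theta_t-\frac1m\sum_{k=1}^m\alpha^k\theta_{t+k}=1\tag{3}$$
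in high periods. Only $m-1$ of the periods $t+1,\dots,t+m$ are then high. By contraction, (3) has a unique solution, and $1\le\theta_t\le m$ in high periods. Put $\kappa=\frac1m\sum_{k=1}^m\alpha^k\theta_k\in(0,m)$. For $\rho>0$ define the concave functions
$$\tau(a)=\min(\kappa a,\,m-a),\qquad f_0(a)=\rho\,\tau(a)-3\operatorname{dist}(a,[-\rho,m+\rho]).$$

Given $x_0$, call a real sequence *tight* if $|z_t|\le P$ for all $t\ge0$ and $u_t=1$ in all high periods $t\ge0$. It need not lie in $A$. Tight sequences form a compact set in the product topology.

**Proposition 3.** *For every small enough $\rho>0$ there is an affine function $C$ with the following property. Let $f=f_0-\varphi$, where $\varphi:\mathbb R\to\mathbb R$ has Lipschitz constant at most $\rho(1-\alpha)/2$. Let $x_0\in[m-\rho,m+\rho]^m$, and let $R_*$ be the minimum of $R(a)=\sum_{t\ge0}\alpha^t\varphi(a_t)$ over tight sequences. Then*
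$$V_*(x_0)\le C(x_0)-R_* .\tag{4}$$
*Every RDE sequence that attains this bound is a tight minimizer of $R$. Every tight minimizer with $|z_t|\le\rho$ for all $t$ attains it.*

**Proof.** Take $\rho$ so small that $P\rho<1-\alpha$, that $[-\rho,m+\rho]$ lies in the interior of $A$, and that the peak of $\tau$ lies in $(\rho,m-\rho)$. Note that $\rho\tau-\varphi$ has Lipschitz constant at most $P\rho$. Let $a$ be optimal.

*Step 1.* A unit change in $a_t$ changes the discounted credits by at most $2\alpha^t$. The penalty of slope 3 therefore forces $a_t\in[-\rho,m+\rho]$.

*Step 2.* For small $\rho$, uniformly in $\varphi$ and $x_0$, we have $u_0<0$ and $u_1,\dots,u_m>0$. Otherwise, take counterexamples with $\rho\to0$, normalized by $\varphi(0)=0$, and extract a pointwise limit of their optimal sequences. On $[-\rho,m+\rho]$ the profit functions tend uniformly to 0. Comparison with $\bar a$ shows that the limit is optimal in Proposition 2. It therefore equals $\bar a$, whose increments have the stated strict signs. This is a contradiction.

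*Step 3.* Let $1\le t\le m$. If $u_t<1$ and $a_t<m+\rho$, raising $a_t$ increases $\Phi$ at a rate of at least $\alpha^t(1-\alpha-P\rho)>0$. Hence $u_t\ge1$ or $a_t=m+\rho$. In a high period, $u_t\ge1$ means that $z_t$ is at least the mean of its $m$ predecessors. By induction $z_t\ge-\rho$, so $x_P\in[m-\rho,m+\rho]^m$. Tails of optimal sequences are optimal. Repeating Steps 2 and 3 shows that $u_t<0$ in all low periods and $u_t>0$ in all high periods.

*Step 4.* Put $e_t=u_t-1=z_t-\frac1m\sum_{k=1}^mz_{t-k}$ in high periods and $e_t=0$ in low periods. Let $E=\sum\alpha^t|e_t|$; all sums here are over $t\ge0$. Collecting the coefficient of each $z_t$ and using (3), we get
$$\sum_{t\ \rm high}\alpha^tz_t-\kappa\sum_{t\ \rm low}\alpha^tz_t=\sum_t\alpha^t\theta_te_t+L(x_0),$$
with $L$ affine. In low periods $\tau(a_t)\le\kappa z_t$ and the credit is 0. In high periods $\tau(a_t)\le-z_t$ and the credit is $1+\min(0,e_t)$. With $C=\sum_{t\ \rm high}\alpha^t-\rho L$, it follows that
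$$\Phi\le C(x_0)-R(a)+\sum_t\alpha^t\big(\min(0,e_t)-\rho\theta_te_t\big)\le C(x_0)-R(a)-\rho E,\tag{5}$$
because $\rho\le\rho\theta_t\le1-\rho$ in high periods.

*Step 5.* Let $a'$ have the same initial state and low-period values as $a$, and increment 1 in high periods. Each high-period deviation $z'_t$ is a mean of earlier deviations, so $a'$ is tight. The difference $a_t-a'_t$ vanishes for $t<0$ and in low periods. In high periods it equals $e_t$ plus the mean of the preceding $m$ differences. Therefore
$$(1-\alpha)\sum_t\alpha^t|a_t-a'_t|\le E,$$
and $|R(a)-R(a')|\le\rho E/2$. By (5), $\Phi\le C(x_0)-R(a')-\rho E/2$. This proves (4), and equality requires $a=a'$ and $R(a)=R_*$.

Finally, for any tight sequence with $|z_t|\le\rho$, all the estimates of Step 4 are equalities with $E=0$. ∎

Fix such a rational $\rho$. The function $f_0$ now depends only on the parameters of the model.

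### 4.2. Tight sequences

Write $z_n^j=z_{nP+m-j}$ for $0\le j\le m$. Subtracting the conditions $u_t=1$ of consecutive high periods shows that those of block $n$ are equivalent to
$$Pz_n^{j+1}=mz_n^j+z_{n-1}^j\quad(0\le j<d),\qquad mz_n^0=\sum_{j=1}^mz_n^j .$$
Let $Z$ be the lag operator, $(Zy)_n=y_{n-1}$, and set
$$K_j=\Big(\frac{m+Z}{P}\Big)^j\quad(0\le j\le d),\qquad K_m=m-\sum_{j=1}^dK_j .$$
The triangular system $z_{-1}^j=(K_jy)_{-1}$, $0\le j\le d$, puts $x_0$ in affine bijection with $(y_{-m},\dots,y_{-1})$. It also puts $(a_{-d},\dots,a_{-1})$ in bijection with $(y_{-d},\dots,y_{-1})$. The sequences with increment 1 in all high periods are then exactly
$$z_n^j=(K_jy)_n\qquad(n\ge0,\ 0\le j\le m),\tag{6}$$
where $y_0,y_1,\dots$ are free.

Write $K_j=\sum_{i=0}^dk_{ji}Z^i$. Then $\sum_i|k_{ji}|\le2m-1$. Moreover $k_{m0}>0$, and $k_{mi}<0$ for $1\le i\le d$.

### 4.3. Programs

A *program* is a finite directed graph whose vertices are called *modes*. Each mode $\omega$ carries a nonempty closed interval $I_\omega\subseteq[-1,1]$ and an affine map $\ell_\omega:\mathbb R\to\mathbb R$.

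A *node* consists of a path of $d+1$ modes and a clock value modulo $P$. An arc between nodes shifts the path by one mode and advances the clock by 1. Along a path of nodes, $\nu_n$ thus records $\omega_{n-d},\dots,\omega_n$, and any $m$ successive nodes are distinct.

A *configuration* $s$ is a path $\nu_{-m},\dots,\nu_{-1}$ together with numbers $\xi_{-m},\dots,\xi_{-1}\in[-2,2]$. A *continuation* of $s$ extends it to an infinite path of nodes and a bounded sequence $(\xi_n)$. A continuation is a *run* if
$$\xi_n=\ell_{\omega_{n-d}}(\xi_{n-d})\quad\text{and}\quad\xi_n\in I_{\omega_n}\qquad(n\ge0).$$
For $\sigma>0$, the runs are the continuations on which the following sum vanishes:
$$\Gamma=\sum_{n\ge0}\beta^n\Big[\big(\xi_n-\ell_{\omega_{n-d}}(\xi_{n-d})\big)^2+\sigma\operatorname{dist}(\xi_n,I_{\omega_n})^2\Big].\tag{7}$$

Given $\eta>0$ and a number $Y_\nu$ for each node, put $y_n=\eta(Y_{\nu_n}+\xi_n)$. By Section 4.2, this assigns a state $x(s)$ to each configuration and a sequence $(a_t)$, its *code*, to each continuation.

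**Proposition 4.** *For every program and $\sigma>0$ there are numbers $Y_\nu$ and $\eta>0$, a bounded continuous piecewise quadratic function $\psi$ on $\mathbb R$, and a function $D(s)$, polynomial in $\xi_{-m},\dots,\xi_{-1}$ for fixed nodes, such that:*

*(i) The code of a continuation with all $|\xi_n|\le2$ is tight, has $|z_t|\le\rho$ for $t\ge-m$, and satisfies $\sum_{t\ge0}\alpha^t\psi(a_t)=D(s)+\Gamma$.*

*(ii) Every tight sequence from $x(s)$ satisfies $\sum_{t\ge0}\alpha^t\psi(a_t)\ge D(s)$, with equality exactly for the codes of runs.*

*If $\alpha$, $\sigma$ and the program are rational, all these objects can be taken rational.*

**Proof.** *Step 1: labels.* Regard the $Y_\nu$ as indeterminates. For a path $\nu_{n-d},\dots,\nu_n$, call the linear form $\sum_ik_{ji}Y_{\nu_{n-i}}$ a *label of type $j$*. Labels of types $j\le d$ are *high*.

A high label of type $j$ involves exactly $j+1$ nodes, with positive coefficients in $P^{-d}\mathbb Z$. Their clock values identify the latest node, so the label determines both $j$ and $\nu_n$. A label of type $m$ involves $d+1$ nodes and has a negative coefficient.

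Put $w=4m+1$. Consider all differences of two labels, and all forms
$$\lambda'-k_{j0}\lambda-\sum_{i=1}^dk_{ji}Y_{\nu^{(i)}},\tag{8}$$
where $\lambda,\lambda'$ are labels, $0\le j\le m$, and the $\nu^{(i)}$ are nodes. Choose integers $Y_\nu$ so that each of these finitely many forms either vanishes identically or has absolute value greater than $2mw$. It suffices to take a large multiple of an integer point outside finitely many hyperplanes.

The *window* of a label $\lambda$ is the closed interval of radius $\eta w$ about a center $c_\lambda$. Here $c_\lambda=m+\eta\lambda$ for a high label and $c_\lambda=\eta\lambda$ otherwise. Take $\eta$ so small that each window lies within $\rho$ of $m$ or of 0, respectively. The windows are then disjoint.

*Step 2: windows enforce the graph.* Consider a tight sequence from $x(s)$ whose terms in blocks $0,\dots,N-1$ all lie in windows. We claim that $y_n=\eta(Y_{\nu_n}+\xi_n)$ for $n<N$, where the nodes extend the path of $s$ and $|\xi_n|\le w$. We also claim that $a_{nP+m-j}$ lies in the window of $\sum_ik_{ji}Y_{\nu_{n-i}}$.

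Assume this before block $n$. If $a_{nP}$ were in a high window, then $a_{nP+1}\ge m+1-\rho$ would be in no window. So $a_{nP}$ is in a window of type $m$. By averaging, the other terms of the block are within $\rho$ of $m$, and hence in high windows.

Let $\lambda_j$ label the window containing $a_{nP+m-j}$. By (6), the form
$$\lambda_j-k_{j0}\lambda_0-\sum_{i\ge1}k_{ji}Y_{\nu_{n-i}}$$
has absolute value at most $2mw$. It has the shape (8), so it vanishes identically.

If $\lambda_0$ had type $j\ge1$, it would have a coefficient $P^{-j}$. Then $\lambda_d$ would have a coefficient in $m^dP^{-d-j}+P^{-d}\mathbb Z$. This set is disjoint from $P^{-d}\mathbb Z$, since $m$ and $P$ are coprime. Hence $\lambda_0=Y_\nu$ for some node $\nu$.

We have $\nu\ne\nu_{n-1}$, since otherwise $\lambda_m$ would involve at most $d$ nodes. So $\lambda_1=(mY_\nu+Y_{\nu_{n-1}})/P$ is a high label involving two nodes, and has type 1. As $m\ne1$, there is an arc from $\nu_{n-1}$ to $\nu$. Taking $\nu_n=\nu$ proves the claim.

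*Step 3: separation of variables.* For $i+j\le d$, the square of $(K_j\xi)_{n-i}$ contains $\xi_{n-i}\xi_{n-i-j}$ with a nonzero coefficient. All its other monomials have a smaller gap between their indices. By induction on the gap, these squares span the quadratic forms in $\xi_{n-d},\dots,\xi_n$. Linear and constant terms can be placed at $j=0$. Hence there are polynomials $q^\omega_{ij}$ of one variable and degree at most 2 with
$$\big(\xi_n-\ell_\omega(\xi_{n-d})\big)^2=\sum_{i+j\le d}q^\omega_{ij}\big((K_j\xi)_{n-i}\big).\tag{9}$$
For a high label $\lambda$ of type $j$, whose latest node records $\omega_{n-d},\dots,\omega_n$, define
$$q_\lambda(\zeta)=\alpha^{j-m}\Big[\sum_{i=0}^{d-j}\beta^i\,q_{ij}^{\omega_{n+i-d}}(\zeta)+\mathbf 1_{j=0}\,\sigma\operatorname{dist}(\zeta,I_{\omega_n})^2\Big].$$
For labels of type $m$ put $q_\lambda=0$.

Substitute (9) in (7), and let $-D(s)$ be the sum of the terms with $n-i<0$. Let $\lambda(n,j)$ be the label of type $j$ at block $n$ of a path. Regrouping by the index $n-i$ gives
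$$\sum_{n=0}^{N-1}\sum_{j=0}^m\alpha^{nP+m-j}q_{\lambda(n,j)}\big((K_j\xi)_n\big)=D(s)+\Gamma_N+O(\beta^N).\tag{10}$$
Here $\Gamma_N\ge0$ is the sum of the first $N$ terms of (7). The remainder consists of the terms with $n-i<N\le n$, so (10) uses only nodes and numbers of index below $N$. When $|\xi_n|\le w$, the remainder is at most $c_1\beta^N$ in absolute value, with $c_1$ independent of $N$, $s$ and the path.

*Step 4: the function $\psi$.* Set $\psi(c_\lambda+\eta\zeta)=q_\lambda(\zeta)$ for $|\zeta|\le w-1$. Set $\psi=H$ outside the windows, and interpolate linearly for $w-1\le|\zeta|\le w$. For large $H$ we have $\psi(c_\lambda+\eta\zeta)\ge q_\lambda(\zeta)$ on each whole window, and $\psi$ has a lower bound independent of $H$.

If all $|\xi_n|\le2$, then $|(K_j\xi)_n|<w-1$. Letting $N\to\infty$ in (10) proves (i), and also equality in (ii) for runs.

A tight sequence that always stays in windows is a code, by Step 2, and it costs at least $D(s)+\Gamma$. A tight sequence that first leaves the windows in block $N$ costs at least
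$$D(s)+\beta^N(\alpha^mH-c_1-c_2),$$
where $c_2$ accounts for the lower bound on $\psi$. For large $H$ this exceeds $D(s)$. This proves (ii). Every choice above can be made rational when the data are. ∎

Propositions 3 and 4 together give the following.

**Corollary 2.** *Let $f=f_0-\epsilon_0\psi$, where $\epsilon_0>0$ is so small that $\epsilon_0\psi$ has Lipschitz constant at most $\rho(1-\alpha)/4$. Put $U(s)=C(x(s))-\epsilon_0D(s)$. If $s$ has a run, then $V_*(x(s))=U(s)$ and the optimal RDE sequences are exactly the codes of its runs. Otherwise $V_*(x(s))<U(s)$.*

## 5. Aperiodic RDE with a memory of two or more periods

**Proposition 5.** *Let $m\ge2$, $\alpha\in(0,1)$, $\gamma,c>0$ and $b>mc$. There are a continuous piecewise quadratic $f$, a nonempty open set $O\subset X$, and $\eta,\epsilon_1>0$ such that the following hold for every profit function $f+p$ with $p\in C^2(A)$ and $|p'|,|p''|\le\epsilon_1$.*

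*(a) The states of $O$ from which some optimal sequence is asymptotically periodic lie on countably many straight lines. In particular they have measure zero.*

*(b) If two states of $O$ differ in one of their last $m-1$ coordinates, then any optimal sequences from them differ by at least $\eta$ in some period.*

*The Lipschitz constant of $f-f_0$ can be made arbitrarily small.*

**Proof.** Choose $1<\Lambda<\min(2,\beta^{-d})$, and put
$$\delta=1/\Lambda-1/2,\qquad \sigma=(\Lambda-1)(1-\beta^d\Lambda)/2 .$$
Take two modes $+$ and $-$, with all four arcs, and with
$$I_+=[0,1],\qquad I_-=[-1,0],\qquad \ell_\pm(\xi)=\Lambda(\xi\mp\tfrac12).$$
Let $f$ be given by Corollary 2.

Let $S$ be the compact set of configurations with $\operatorname{dist}(\xi_n,I_{\omega_n})\le\delta$ for $-m\le n\le-1$. Each $\ell_\omega$ maps the closed $\delta$-neighborhood of $I_\omega$ into $[-1,1]$, so every $s\in S$ has a run. Fix one initial path of nodes. Let $O$ be the interior of the set of states $x(s)$, $s\in S$, with that path.

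Normalize $p(0)=0$ and extend $p$ continuously by constants outside $A$. For small $\epsilon_1$, Proposition 3 applies to $\varphi=\epsilon_0\psi-p$. Write $R_p$ for the corresponding cost.

*Step 1: optimal sequences remain codes.* We claim that, for small $\epsilon_1$ and all $s\in S$, every tight minimizer of $R_p$ from $x(s)$ has
$$y_0=\eta(Y_{\nu_0}+\xi_0),\qquad\operatorname{dist}(\xi_0,I_{\omega_0})<\delta,\tag{11}$$
for some successor $\nu_0$ of $\nu_{-1}$.

Otherwise, take counterexamples with $p_k\to0$, $s_k\to s$ and pointwise convergent minimizers. Since $s_k$ has a run, the minimal costs are at most $\epsilon_0D(s_k)+o(1)$. The limit is thus a tight sequence with $R_0\le\epsilon_0D(s)$. By Proposition 4 it is the code of a run. So (11) holds for large $k$, a contradiction.

By (11), the state after one block again comes from $S$. Tails of minimizers are minimizers. By induction, every minimizer is a code with $|\xi_n|<3/2$, and so has $|z_t|\le\rho$. By Proposition 3, these minimizers are exactly the optimal sequences.

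*Step 2: the nodes determine the numbers.* We may vary one $\xi_n$, $n\ge0$, while keeping Proposition 4(i) in force. Put $r_n=\xi_n-\ell_{\omega_{n-d}}(\xi_{n-d})$, and let $\pi_n$ be the projection on $I_{\omega_n}$. The first-order condition for $R_p$ is
$$r_n-\beta^d\Lambda r_{n+d}+\sigma\big(\xi_n-\pi_n(\xi_n)\big)=\frac{\eta}{2\epsilon_0}\sum_{i=0}^d\sum_{j=0}^m\beta^i\alpha^{m-j}k_{ji}\,p'\big(a_{(n+i)P+m-j}\big).\tag{12}$$

Take two optimal sequences, from states of $O$, with the same path of nodes. Let $\Delta_n$ be the difference of their $\xi_n$. The difference of their $r_n$ is $g_n=\Delta_n-\Lambda\Delta_{n-d}$. With $\|\Delta\|=\sup_{n\ge-d}|\Delta_n|$ and $\|g\|=\sup_{n\ge0}|g_n|$, this gives
$$(\Lambda-1)\|\Delta\|\le\|g\| .$$
The map $\xi\mapsto\xi-\pi_n(\xi)$ is 1-Lipschitz, $p'$ is $\epsilon_1$-Lipschitz, and the two RDE sequences differ by at most $2m\eta\|\Delta\|$. Subtracting the two instances of (12) therefore gives
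$$(1-\beta^d\Lambda)\|g\|\le(\sigma+c_3\epsilon_1)\|\Delta\|,$$
with $c_3$ independent of $p$. Hence $2\sigma\|\Delta\|\le(\sigma+c_3\epsilon_1)\|\Delta\|$. For $c_3\epsilon_1<\sigma$ we get $\Delta=0$. The path of nodes thus determines the last $d$ coordinates of the initial state.

*Step 3.* Different nodes give values of $y_n$ more than $\eta$ apart, which proves (b). For the same reason, an asymptotically periodic optimal sequence has an eventually periodic path of nodes. There are countably many such paths, and each confines $x_0$ to one line. This proves (a). The last assertion follows by taking $\epsilon_0$ small. ∎

## 6. Limits of computation with a memory of three or more periods

A *two-counter machine* is a finite list of instructions acting on two nonnegative integers. An instruction either halts, or increments a counter, or tests a counter. A test has one branch if the counter is zero, and another, which decrements it, if it is positive. Each branch names the next instruction.

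We use two classical facts. For every recursively enumerable set $E$ of nonnegative integers, some two-counter machine started at $(2^k,0)$ halts exactly when $k\in E$ [7]. There are disjoint recursively enumerable sets $E_0,E_1$ such that no decidable set contains $E_0$ and avoids $E_1$ [10]. In particular, $E_0$ is undecidable.

**Proposition 6.** *Let $m\ge3$, and let $\alpha\in(0,1)$, $\gamma,c>0$ and $b>mc$ be rational. There are a fixed rational, continuous, piecewise quadratic $f$ and a constant $\eta>0$ for which no algorithm performs any one of the following tasks.*

*(a) Given rational $x_0$ and $r$, decide whether $V_*(x_0)\ge r$.*

*(b) Given any rational $x_0$, return a rational number within $\eta$ of some optimal first expenditure.*

*(c) Given a rational $x_0$ with a unique optimal sequence, decide whether that sequence is eventually periodic.*

*The Lipschitz constant of $f-f_0$ can be made arbitrarily small.*

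**Proof.** We first translate a machine into a program. The numbers $\xi_n$ with $n\equiv j\pmod d$ are the successive contents of register $j$. Since $d\ge2$, registers 0 and 1 can hold the two counters. A counter value $v$ is stored as $2^{-v}$. We use four kinds of mode:

| kind | $I_\omega$ | $\ell_\omega(\xi)$ |
|---|---|---|
| copy | $[0,1]$ | $\xi$ |
| increment | $[0,1]$ | $\xi/2$ |
| zero branch | $\{1\}$ | $\xi$ |
| decrement branch | $[0,1/2]$ | $2\xi$ |

Each branch of each instruction becomes a chain of $d$ modes, one per register. All are copy modes except the one for the counter concerned. The chain leads to the first mode of each branch of the next instruction. A halting instruction has no branch. A wrong branch violates an interval constraint. So there is exactly one run if the machine never halts, and none if it halts.

Let $M_0,M_1$ be machines for $E_0,E_1$. Let $M_2$ be $M_0$ with halting replaced by a loop of $d$ copy modes. Take the disjoint union of the three programs, and add three entry chains of $m+d$ copy modes each. The first chain leads to the start of $M_0$, the second to the starts of both $M_0$ and $M_1$, and the third to the start of $M_2$. Let $f$ be given by Corollary 2, with $\sigma=1$ and $\epsilon_0$ rational.

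Each entry chain, with a fixed clock, gives an initial path of nodes. Complete it to a configuration $s_k$ by setting $\xi_{-d}=2^{-2^k}$ and the other initial numbers equal to 1. Both $x(s_k)$ and $U(s_k)$ are rational and computable from $k$.

(a) With the first chain, $V_*(x(s_k))\ge U(s_k)$ exactly when $k\notin E_0$.

(b) Use the second chain. If $k\in E_0$, the only run enters $M_1$. If $k\in E_1$, it enters $M_0$. Since $k_{m0}\ne0$, different nodes $\nu_0$ put $a_0$ in different windows, and $a_0$ is more than $\eta$ from the ends of its window. The output of an algorithm for (b) would identify that window. The set of $k$ for which the output lies in a window corresponding to $M_1$ would be decidable, contain $E_0$ and avoid $E_1$.

(c) With the third chain there is exactly one run. Its code is eventually periodic exactly when $M_2$ revisits an instruction with the same counter values. If an algorithm for (c) answers no, then $k\notin E_0$. If it answers yes, simulate $M_2$ until such a repetition and see whether it has entered the halting loop. This would decide $E_0$. ∎

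Successive approximation as in [5, Section 4] still gives $\epsilon$-optimal policies for every $\epsilon>0$. Proposition 6 shows that, for (1) with a three-period memory, no general method can remove this tolerance.

## 7. A numerical illustration

Take $m=2$, $\alpha=0.9$ and $\Lambda=1.2$, in the units of Section 4. Then $\beta\Lambda=0.8748<1$ and $\kappa\approx1.494$. The three expenditures of block $n$ are
$$\frac{4y_n-y_{n-1}}3,\qquad 2+\frac{2y_n+y_{n-1}}3,\qquad 2+y_n ,$$
and the last two exactly exhaust the ceiling. The quadratic part of (9) reads
$$(\xi_n-1.2\,\xi_{n-1})^2=3.4\,\xi_n^2+2.04\,\xi_{n-1}^2-5.4\Big(\frac{2\xi_n+\xi_{n-1}}3\Big)^2 .$$
Thus $f$ is slightly convex around the second expenditure of each block and slightly concave around the third. From $\xi_{-1}=0.9$ in mode $+$, the unique optimal sequence is the code of the run in Table 1.

Table 1

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
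|---|---|---|---|---|---|---|---|---|
| $\xi_n$ | 0.480 | −0.024 | 0.571 | 0.085 | −0.497 | 0.003 | −0.596 | −0.116 |

In lowest terms, the denominator of $\xi_n$ contains the factor 5 exactly $n+2$ times. No block is ever repeated.

## 8. Conclusion

Under a capped credit with $b>mc$, a one-period memory is the only one that guarantees an eventually periodic optimal sequence for every profit function. This holds at every discount factor and every credit rate. With a memory of three periods, exact solution is impossible in general.

Three questions are not settled here: (1) whether Propositions 5 and 6 hold for an exactly concave profit function; (2) whether Proposition 6 holds for $m=2$; (3) whether the calendar of years in which the credit is claimed, which is periodic in our examples, can be made equally unpredictable.
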